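# The strictly concave limit need not select a solution of the Monge problem in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, and in $\mathbf R^d$ for an absolutely continuous source, the optimal plans for the cost $|y-x|^p$ are known to converge as $p\to1^-$, under moment assumptions. We construct two measures with bounded densities on finitely many segments of the plane for which no selection takes place. Their Monge problem has an infinite-dimensional set of solutions, and each solution is a cluster point as $p\to1^-$, whichever optimal plans are chosen. For the same measures the plans converge as $p\to1^+$. Divergence also occurs for densities that are Hölder continuous of every order below one. The dimension of the example is critical: for compactly supported measures, convergence holds as soon as one marginal gives no mass to Lipschitz hypersurfaces.

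&nbsp;

The distance cost usually has many optimal plans. A natural way to choose one is to raise the distance to a power $p<1$ and let $p$ tend to $1$. We determine how singular the marginals must be for this procedure to fail. The notation is that of Juillet [Ju19].

**Definition 0.1.** Let $\mu,\nu$ be finite measures on $\mathbf R^d$ with the same mass, and let $\mathrm{Marg}(\mu,\nu)$ be the set of their transport plans, with the weak topology. A pair $(x,y)$ is called a *route*. For $p>0$, we write $\mathrm{Marg}^*_p(\mu,\nu)$ for the set of minimizers of
$$T_p(\pi)=\iint|y-x|^p\,d\pi(x,y).$$
An *$L^{1^-}$ limit* is a limit of plans $\pi_n\in\mathrm{Marg}^*_{p_n}(\mu,\nu)$ with $p_n\to1^-$. We say that $\mathrm{Marg}^*_p(\mu,\nu)$ *shrinks to $\pi$* along a family of exponents if every choice of $\pi_p\in\mathrm{Marg}^*_p(\mu,\nu)$ converges to $\pi$ along this family.

Here is what is known about the limit $p\to1^-$.

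- On the real line, for arbitrary measures with a finite first moment, $\mathrm{Marg}^*_p$ shrinks to the *excursion coupling* [Ju19]. This is the only plan concentrated on arches that do not cross, do not connect, and have the same orientation when nested.
- Juillet asked about existence and uniqueness of the limit in Euclidean spaces, and conjectured that cluster points are excursion couplings along the transport rays [Ju19, Remark 5.7].
- Kanoria [Ka26, Theorem 10] proved convergence to such a plan for mutually singular measures with finite $|x|\log(1+|x|)$ moments, when $\mu$ is absolutely continuous. The analogous result for $p\to1^+$ is due to Ambrosio and Pratelli [AP03].
- For singular measures, uniqueness can fail for a trivial reason. If $\mu$ is uniform on two opposite corners of a square and $\nu$ on the other two, all plans are optimal for all $p$. But any constant choice of $\pi_p$ then converges. The real question is whether *some* choice always converges.

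The answer is no, and the set of cluster points can be as large as it is allowed to be.

**Main Theorem.** *There are eight disjoint compact segments in $\mathbf R^2$, and probability measures $\mu$ on four of them and $\nu$ on the other four, with bounded densities with respect to length, such that the following hold.*

1. *The convex set $\mathrm{Marg}^*_1(\mu,\nu)$ has infinite dimension, and all its elements give the same law to $|y-x|$.*
2. *For every $\pi\in\mathrm{Marg}^*_1(\mu,\nu)$ there is a sequence $p_n\to1^-$ along which $\mathrm{Marg}^*_{p_n}(\mu,\nu)$ shrinks to $\pi$.*
3. *As $p\to1^+$, the set $\mathrm{Marg}^*_p(\mu,\nu)$ shrinks to a single plan.*

Divergence survives any regularity short of Lipschitz. Throughout, $\varpi:[0,\infty[\to[0,\infty[$ is a continuous concave nondecreasing function with $\varpi(0)=0$ and $\varpi(r)/r\to\infty$ as $r\to0$. An example is $\varpi(r)=r\log(1/r)$ near $0$.

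**Theorem 0.2.** *For every such $\varpi$, the same segments carry probability measures $\mu,\nu$ whose densities have modulus of continuity $C\varpi$ on each segment, which satisfy 1 and 3, and for which $\mathrm{Marg}^*_p(\mu,\nu)$ shrinks to two different plans along two sequences $p\to1^-$.*

The next result shows that mass on hypersurfaces is the only obstruction for compactly supported measures.

**Theorem 0.3.** *Let $\mu,\nu$ be compactly supported probability measures on $\mathbf R^d$, $d\ge2$.*

1. *Every $L^{1^-}$ limit lies in $\mathrm{Marg}_1^*(\mu,\nu)$, leaves $\mu\wedge\nu$ in place, and moves the remaining mass by excursion couplings along transport rays.*
2. *If $\mu$ or $\nu$ gives no mass to Lipschitz hypersurfaces, then $\mathrm{Marg}^*_p(\mu,\nu)$ shrinks to a single plan as $p\to1^-$.*

**Corollary 0.4.** *Let $d\ge2$ and consider compactly supported probability measures on $\mathbf R^d$. If $\sup_x\mu(B(x,r))=o(r^{d-1})$ as $r\to0$, then every choice of $\pi_p\in\mathrm{Marg}^*_p(\mu,\nu)$ converges as $p\to1^-$. There are $\mu,\nu$ with $\sup_x(\mu+\nu)(B(x,r))=O(r^{d-1})$ for which no choice converges.*

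The idea of the example is as follows. The transport rays are the sides of concentric hexagons, and on each hexagon the mass may turn either way. For $p=1-\varepsilon$, clockwise routes drift outwards on average by an amount of order $\varepsilon$, and anticlockwise routes drift inwards. An outward flux of order $\varepsilon$ therefore decides the direction of rotation. We create such a flux from Juillet's rule that arches do not cross. Two crossing arches, placed on different hexagons, are uncrossed only if the distance between the hexagons is at most of order $\sqrt\varepsilon$. They act as a pump that stops when $p$ is too close to $1$, so infinitely many pumps can give different instructions at different exponents.

Section 1 defines the marginals and Section 2 studies the problem near $p=1$. Section 3 builds one pump. Section 4 proves the Main Theorem and Theorem 0.2, and Section 5 proves Theorem 0.3 and the corollary. Further comments are in Section 6.

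## 1. Definition of the marginals

### 1.1. The hexagon

Consider the following points and numbers.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $z_k$ | $(-3,6)$ | $(-6,2)$ | $(-6,-6)$ | $(3,-6)$ | $(6,-2)$ | $(6,6)$ | $(-\frac{21}5,\frac{22}5)$ | $(-\frac{27}5,\frac{14}5)$ |
| $\ell_k$ | 3 | 2 | 6 | 3 | 2 | 6 | 1 | 1 |

The points $z_1,\dots,z_6$ form a centrally symmetric hexagon with sides $5,8,9,5,8,9$, circumscribed about the circle of radius $6$. The points $z_1,z_7,z_8,z_2$ lie in this order on one side. We have $|z_k|^2=36+\ell_k^2$.

The eight segments are $\Sigma_k=\{e^sz_k:0\le s\le1\}$, and $s$ is called the *level* of $e^sz_k$. The odd segments will carry $\mu$ and the even ones $\nu$. For $i$ odd and $j$ even, a route $(x,y)=(e^sz_i,e^tz_j)$ has *type* $ij$. We always write $s,t$ for its two levels and set $w=t-s$. Expanding the square gives
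$$|y-x|^2=(\ell_ie^s+\ell_je^t)^2+36(e^t-e^s)^2+2e^{s+t}\,(36-\ell_i\ell_j-z_i\cdot z_j).\tag{1}$$
Set
$$E_+=\{16,32,54\},\qquad E_-=\{12,34,56\},\qquad E=E_+\cup E_-\cup\{72,18\}.$$
The types in $E_+$ turn clockwise and those in $E_-$ anticlockwise. The last term of (1) vanishes for the nine types in $E\cup\{78\}$, and for these $L_{ij}:=|z_j-z_i|=\ell_i+\ell_j$. It is positive for the other seven types. Indeed $\ell_i\ell_j+z_i\cdot z_j$ equals $-36$ for $14,36,52,74,58$, equals $36/5$ for $76$, and equals $108/5$ for $38$.

Let $h(r)=r\log r$. Define $a_1,\dots,a_8$ by $a_{k+3}=a_k$ for $k\le3$ and
$$a_1+a_2=h(5),\quad a_2+a_3=h(8),\quad a_3+a_1=h(9),\quad a_7+a_2=h(3),\quad a_1+a_8=h(4).$$
Then $a_i+a_j=h(L_{ij})$ for all $ij\in E$. The *drift* of a type $ij\in E$ is
$$v_{ij}=\frac{a_i\ell_j-a_j\ell_i}{36}.$$
Opposite sides of the hexagon have opposite drifts. By strict convexity of $h$,
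$$V:=\sum_{E_+}v_{ij}=-\sum_{E_-}v_{ij}=\frac{3h(9)+h(5)-4h(8)}{36}>0,$$
$$\gamma:=h(2)-a_7-a_8=h(2)+h(5)-h(3)-h(4)>0.$$
Numerically, $(a_1,a_2,a_3,a_7,a_8)\approx(5.593,\,2.454,\,14.182,\,0.842,\,-0.048)$. Hence $v_{72}<0<v_{12}$ and $v_{16}<0<v_{18}$.

### 1.2. The measures and their Monge problem

A *weighting* is a family $m=(m_{ij})_{ij\in E}$ of nonnegative numbers. Let $m^\pm$ be the indicator of $E_\pm$. The following three weightings are called *neutral*:

- $m^0=(m^++m^-)/2$;
- $m^\alpha$, with weight $1$ on $72$, weight $-v_{72}/v_{12}$ on $12$, and $0$ elsewhere;
- $m^\beta$, with weight $1$ on $18$, weight $-v_{18}/v_{16}$ on $16$, and $0$ elsewhere.

Each of them satisfies $\sum m_{ij}v_{ij}=0$, and the types it charges form a connected graph. For a measure or an integrable function $f$ on $[0,1]$, put
$$[m;f]=\sum_{ij}m_{ij}\,\big(s\mapsto(e^sz_i,e^sz_j)\big)_\#f .$$

A *datum* is a triple $D=(\rho,\alpha,\beta)$ of nonnegative functions in $L^1([0,1])$. For $|\theta|\le\rho$, define
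$$\pi^\theta=\Big[m^+;\frac{\rho+\theta}2\Big]+\Big[m^-;\frac{\rho-\theta}2\Big]+[m^\alpha;\alpha]+[m^\beta;\beta].$$
The marginals $\mu_D,\nu_D$ of $\pi^\theta$ do not depend on $\theta$, and they give the same law to the level. We write $\mathrm{Marg}(D)$ and $\mathrm{Marg}_p^*(D)$ for the corresponding sets. The total mass will be normalized to $1$ only at the end.

The *rotation* of a measure $\pi$ on routes is the signed measure $\omega(\pi)$ on $[0,1]$ given by
$$\int\psi\,d\omega(\pi)=\frac1V\sum_{ij\in E}v_{ij}\int_{\Sigma_i\times\Sigma_j}\psi(s)\,d\pi .$$
The map $\omega$ is weakly continuous, because the segments are disjoint and compact.

**Lemma 1.1.** *If $\alpha\beta=0$ a.e., then $\mathrm{Marg}^*_1(D)=\{\pi^\theta:|\theta|\le\rho\}$. Moreover $\omega(\pi^\theta)=\theta$, and the law of $|y-x|$ under $\pi^\theta$ does not depend on $\theta$.*

*Proof.* By (1), $|y-x|\ge\ell_ie^s+\ell_je^t$, with equality exactly when $s=t$ and $ij\in E\cup\{78\}$. The right-hand side has the same integral for all plans, and equality holds $\pi^0$-a.e. So the optimal plans are those concentrated on the equality set.

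Such a plan is described by nine measures on $[0,1]$, one for each type. The measure of type $78$ is dominated by both $\alpha$ and $\beta$, so it vanishes. Those of types $72$ and $18$ are then $\alpha$ and $\beta$. On the hexagon, the differences with $\pi^0$ sum to zero at each vertex. They therefore equal $\theta/2$ on $E_+$ and $-\theta/2$ on $E_-$, for some $\theta$. Positivity on the types $54$ and $56$ gives $|\theta|\le\rho$.

The formula for $\omega$ follows from neutrality. The last claim holds because both $E_+$ and $E_-$ have the lengths $5,8,9$. ∎

Let $\|\omega\|_*=\sup\{\int\psi\,d\omega:|\psi|\le1,\ \mathrm{Lip}(\psi)\le1\}$. This norm metrizes weak convergence on bounded sets of signed measures on $[0,1]$, and $\|\cdot\|_*\le\|\cdot\|_{L^1}$. Set
$$G(p,D,\theta)=\max\{\|\omega(\pi)-\theta\|_*:\pi\in\mathrm{Marg}^*_p(D)\}.$$

**Lemma 1.2.** *(i) For fixed $p$, the function $G$ is upper semicontinuous in $(D,\theta)$ for the weak convergence of measures.*

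*(ii) If $\alpha\beta=0$, $|\theta|\le\rho$, $p_n\to1$ and $G(p_n,D,\theta)\to0$, then $\mathrm{Marg}^*_{p_n}(D)$ shrinks to $\pi^\theta$.*

*Proof.* On a compact space, if the marginals converge weakly and the continuous costs converge uniformly, then cluster points of optimal plans are optimal [Vi09, Theorem 5.20]. Together with the continuity of $\omega$, this gives (i). In (ii), every cluster point lies in $\mathrm{Marg}_1^*(D)$ and has rotation $\theta$, so it is $\pi^\theta$ by Lemma 1.1. ∎

## 2. The $L^p$ transport problem for $p$ close to $1$

We write $p=1-\varepsilon$, where $\varepsilon$ is small and of either sign. In Sections 2 and 3, the letters $c,C$ denote positive absolute constants.

### 2.1. Approximate potentials

Choose $b_1,\dots,b_8$ such that
$$b_i+b_j=\tfrac12L_{ij}\log^2L_{ij}-18\,v_{ij}^2/L_{ij}\qquad(ij\in E).$$
The right-hand side is the same on opposite sides of the hexagon, so this system is solved in the same way as the one for the $a_k$. Put $A_k=\ell_k-\varepsilon a_k+\varepsilon^2b_k$ and
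$$\Phi(e^sz_k)=A_ke^{ps},\qquad S(x,y)=|y-x|^p-\Phi(x)-\Phi(y).$$
On $\mathrm{Marg}(D)$, minimizing $T_p$ is the same as minimizing $\int S\,d\pi$.

**Lemma 2.1.** *For $|\varepsilon|$ small enough, the following hold.*

*(a) For a route of type $ij\in E$,*
$$c(w-\varepsilon v_{ij})^2-C|\varepsilon|^3\le S\le C(w-\varepsilon v_{ij})^2+C|\varepsilon|^3 .$$

*(b) For a route of type $78$, set $S'=S+\frac{\gamma\varepsilon}2(e^{ps}+e^{pt})$. There is an absolute constant $\kappa\in\mathbf R$ such that*
$$S'=e^{p(s+t)/2}(9w^2+\kappa\varepsilon w)+O(\varepsilon^2+|w|^3),\qquad S'\ge cw^2-C\varepsilon^2 .$$

*(c) For all other routes, $S\ge c$.*

*Proof.* Part (c) holds at $\varepsilon=0$ by (1) and compactness, and hence for small $\varepsilon$.

For the nine remaining types, (1) gives $S=e^{p(s+t)/2}R(\varepsilon,w)$, where
$$R=\Lambda(w)^p-A_ie^{-pw/2}-A_je^{pw/2},\qquad \Lambda(w)^2=(\ell_ie^{-w/2}+\ell_je^{w/2})^2+144\sinh^2\tfrac w2 .$$
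Write $L=L_{ij}$. The function $R$ is smooth, $R(0,w)>0$ for $w\neq0$, and $R(0,w)=18w^2/L+O(|w|^3)$. Also
$$\partial_\varepsilon R(0,w)=-h(\Lambda(w))+\big(a_i-\tfrac w2\ell_i\big)e^{-w/2}+\big(a_j+\tfrac w2\ell_j\big)e^{w/2}.$$

Let $ij\in E$. This derivative vanishes at $w=0$. Using $\Lambda'(0)=(\ell_j-\ell_i)/2$ and $\log L=(a_i+a_j)/L$, we get
$$\partial_w\partial_\varepsilon R(0,0)=\tfrac12\big(a_j-a_i-(\ell_j-\ell_i)\log L\big)=-36\,v_{ij}/L .$$
The choice of the $b_k$ gives $R(\varepsilon,0)=18v_{ij}^2\varepsilon^2/L+O(|\varepsilon|^3)$. Therefore
$$R=\frac{18}L(w-\varepsilon v_{ij})^2+O\big(|\varepsilon|^3+|w-\varepsilon v_{ij}|^3\big).$$
This proves (a) for $|w|$ below some absolute constant. For larger $|w|\le1$, use $R(0,w)>0$ and compactness.

For the type $78$ we have $L=2$ and $\partial_\varepsilon R(0,0)=-\gamma$. So
$$R+\gamma\varepsilon\cosh(pw/2)=9w^2+\kappa\varepsilon w+O(\varepsilon^2+|w|^3),$$
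and (b) follows in the same way. ∎

For a measure $\pi$ on routes with types in $E$, part (a) leads us to define
$$\mathcal E(\pi)=\int(w-\varepsilon v_{ij})^2\,d\pi .$$

### 2.2. Plans that follow the drift

**Lemma 2.2.** *Let $I\subset[0,1]$ be an interval. In each of the following cases there is a plan with the stated marginals and types, with all its levels in the closure of $I$, and with $\mathcal E\le C|\varepsilon|^3$.*

*(i) The weighting $m$ is neutral. The marginals are those of $[m;\mathbf 1_I]$, and the types are among those charged by $m$.*

*(ii) We have $\varepsilon>0$, $|I|\ge C\varepsilon$ and $\sigma=\pm1$. The ends of $I$ are named $s^\alpha,s^\beta$ so that $s^\alpha-s^\beta=\sigma|I|$. The marginals are those of $[m^0;\mathbf 1_I]$, increased by an atom of mass $\varepsilon V$ at $e^{s^\beta}z_1$ and an atom of mass $\varepsilon V$ at $e^{s^\alpha}z_2$ respectively. The types are in $E_+\cup E_-$.*

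*Proof.* Let $r<r'$ be the ends of $I$, and let $M>\max|v_{ij}|$ be an absolute constant to be fixed below. If $|I|<2M|\varepsilon|$ in case (i), the plan $[m;\mathbf 1_I]$ itself works. So assume $|I|\ge2M|\varepsilon|$.

In case (i) put $m'=m$. In case (ii) put $m=m^0$ and $m'=m^\sigma$. In both cases $m$ and $m'$ have the same sum $m_k$ at each vertex $k$. For each type $ij$, transport $m'_{ij}$ times Lebesgue measure on $[r+M|\varepsilon|,\,r'-M|\varepsilon|]$ by the shift $t=s+\varepsilon v_{ij}$. This contributes nothing to $\mathcal E$.

The remaining mass splits into two parts, lying within $2M|\varepsilon|$ of $r$ and of $r'$. In the first part, an odd segment $\Sigma_i$ keeps the mass $M|\varepsilon|m_i$, and an even segment $\Sigma_j$ keeps the mass
$$M|\varepsilon|m_j+\varepsilon\sum_im'_{ij}v_{ij}.$$
In the second part the sign of the last term is reversed. Demand thus exceeds supply by $\varepsilon\sum m'_{ij}v_{ij}$ at $r$, and by the opposite amount at $r'$. This amount is $0$ in case (i). In case (ii) it is $\sigma\varepsilon V$, and the two atoms restore the balance at both ends.

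So at each end, including the atoms, the mass on $\Sigma_k$ has the form $|\varepsilon|(Mm_k+q_k)$, with $\sum_{k\text{ odd}}q_k=\sum_{k\text{ even}}q_k$. The vector $q$ takes finitely many values, which do not depend on $M$, $I$ or $|\varepsilon|$. The graph charged by $m$ is connected and bipartite, so there are real numbers $q_{ij}$ on its edges whose vertex sums are the $q_k$. Fix $M$ so large that $Mm_{ij}+q_{ij}\ge0$ on all these edges.

For each edge, couple the normalized remainders on $\Sigma_i$ and $\Sigma_j$ independently, with total mass $|\varepsilon|(Mm_{ij}+q_{ij})$. This completes the plan. The added routes have mass at most $C|\varepsilon|$ and satisfy $|w|\le C|\varepsilon|$. ∎

**Lemma 2.3.** *Let $m$ be neutral and let $f\ge0$ be a fixed function in $L^1([0,1])$. As $\varepsilon\to0$, there are plans with the marginals of $[m;f]$, with types charged by $m$, and with $\mathcal E=o(\varepsilon^2)$.*

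*Proof.* Fix $K\ge1$ and cut $[0,1]$ into $N=\lceil1/(K|\varepsilon|)\rceil$ equal intervals. Let $\bar f$ be the function that equals the mean of $f$ on each of them. On each interval, multiply the plan of Lemma 2.2(i) by this mean. The sum of these plans has the marginals of $[m;\bar f]$ and satisfies $\mathcal E\le CN|\varepsilon|^3\|f\|_1$.

Now take a Markov kernel that sends $\bar f$ to $f$, preserves each interval, and leaves the common mass in place. Apply it independently to both levels of each route. The marginals become those of $[m;f]$. The modified routes have mass at most $C\|f-\bar f\|_1$ and satisfy $|w|\le K|\varepsilon|$. Thus
$$\mathcal E\le C\varepsilon^2\big(\|f\|_1/K+K^2\|f-\bar f\|_1\big).$$
Let $\varepsilon\to0$, so that $\bar f\to f$ in $L^1$, and then let $K\to\infty$. ∎

### 2.3. Conservation of the flux and the limit $p\to1^+$

We call $\varphi$ a *test function* if $\varphi(0)=0$, $|\varphi'|\le1$ and $\mathrm{Lip}(\varphi')\le1$ on $[0,1]$.

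**Lemma 2.4.** *For $\varepsilon\to0$, let $\pi=\pi_1+\pi_2\in\mathrm{Marg}(D)$, where the measures $\pi_1,\pi_2\geq0$ and the datum $D$ may depend on $\varepsilon$ and the total mass is bounded. Suppose that $\pi_1$ has types in $E$ and $\mathcal E(\pi_1)=o(\varepsilon^2)$. Then, uniformly over test functions,*
$$\varepsilon V\int\varphi'\,d\omega(\pi_1)=\int\big(\varphi(s)-\varphi(t)\big)\,d\pi_2+o(\varepsilon).$$

*Proof.* The levels $s$ and $t$ have the same law, so $\int(\varphi(t)-\varphi(s))\,d\pi=0$. On a route of type $ij\in E$,
$$|\varphi(t)-\varphi(s)-\varepsilon v_{ij}\varphi'(s)|\le|w-\varepsilon v_{ij}|+(w-\varepsilon v_{ij})^2+C\varepsilon^2 .$$
Integrate against $\pi_1$ and use the Cauchy–Schwarz inequality. ∎

**Proposition 2.5.** *For every datum with $\alpha\beta=0$, the set $\mathrm{Marg}_p^*(D)$ shrinks to $\pi^0$ as $p\to1^+$.*

*Proof.* Apply Lemma 2.3 to $[m^0;\rho]$, $[m^\alpha;\alpha]$ and $[m^\beta;\beta]$. By Lemma 2.1(a), this gives a plan with $\int S\le o(\varepsilon^2)$.

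Let $\pi$ be optimal, let $\pi_1$ be its restriction to the types in $E$, and let $\pi_2=\pi-\pi_1$. Since $\varepsilon<0$, Lemma 2.1(b) and (c) give $S\ge c|\varepsilon|$ on the routes of $\pi_2$. Hence $\mathcal E(\pi_1)=o(\varepsilon^2)$, and $\pi_2$ has mass $o(\varepsilon)$. Lemma 2.4 yields $G(p,D,0)\to0$, and Lemma 1.2(ii) concludes. ∎

## 3. A small change of the marginals prescribes the rotation

For $p<1$, the cost $S$ is negative on routes of type $78$ with small $w$. This is the gain obtained by replacing the crossing arches $(z_1,z_8)$, $(z_7,z_2)$ with the nested arches $(z_1,z_2)$, $(z_7,z_8)$. We use it to build the pump.

Write
$$\|f\|_\varpi=\sup|f|+\sup_{s\ne t}\frac{|f(t)-f(s)|}{\varpi(|t-s|)}.$$
A *step function* is a finite linear combination of indicators of disjoint closed intervals.

**Proposition 3.1.** *Let $D=(\rho,\alpha,\beta)$ be a datum and $\theta$ a step function with $|\theta|\le\rho$. Assume that the supports of $\alpha$, $\beta$ and $\theta$ are pairwise disjoint. For every $\eta>0$ there are $p\in\,]1-\eta,1[$ and smooth functions $\alpha',\beta'\ge0$ such that:*

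- *the supports of $\alpha'$ and $\beta'$ are disjoint, lie in $\mathrm{Spt}\,\theta$, and have total length at most $\eta$;*
- *$\|\alpha'\|_\varpi+\|\beta'\|_\varpi\le\eta$;*
- *the datum $D'=(\rho,\alpha+\alpha',\beta+\beta')$ satisfies $G(p,D',\theta)\le\eta$.*

*Proof.* Fix a large integer $n$. Let $\delta\to0$ and set $\varepsilon=\delta^{3/2}\varpi(\delta)^{1/2}$, so that
$$\delta^2=o(\varepsilon),\qquad\varepsilon=o(\delta\varpi(\delta)),\qquad\varepsilon=o(\delta).\tag{2}$$
The symbols $O$ and $o$ may depend on $n,D,\theta,\varpi$.

**Step 1: the perturbation.** In each interval where $\theta$ is a nonzero constant, place as many consecutive intervals $[r,\,r+(n^3+3n^2)\delta]$ as possible. Each of them contains:

- a *block* $[r,\,r+(n^3+2n^2)\delta]$;
- $n^3$ *cells*, which are the intervals of length $\delta$ with left ends $r+k(1+2/n)\delta$, for $0\le k<n^3$.

Distinct blocks are at distance at least $n^2\delta$. For $0\le u\le\delta/n$, the translated cells $I+u$ are disjoint and stay in their blocks. They cover $\mathrm{Spt}\,\theta$ except for a set of length at most $3/n+O(\delta)$.

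Let $\theta_I$ be the value of $\theta$ on the cell $I$. Name the ends of $I$ so that $s_I^\alpha-s_I^\beta=\mathrm{sign}(\theta_I)\,\delta$. With $\mathrm{Dir}_s$ the Dirac mass at $s$, put
$$\alpha_u=\varepsilon V\sum_I|\theta_I|\,\mathrm{Dir}_{s_I^\alpha+u},\qquad\beta_u=\varepsilon V\sum_I|\theta_I|\,\mathrm{Dir}_{s_I^\beta+u}.$$
Let $U$ be $\delta/n$ times a fixed random variable with a smooth density supported in $]0,1[$. Define $\alpha'=\mathbb E\,\alpha_U$ and $\beta'=\mathbb E\,\beta_U$.

These are smooth functions with disjoint supports of total length at most $2/n$. Their suprema and masses are $O(\varepsilon/\delta)$, and their derivatives are $O(\varepsilon/\delta^2)$. Both $\varpi(r)$ and $r/\varpi(r)$ are nondecreasing, so
$$\|\alpha'\|_\varpi+\|\beta'\|_\varpi=O\big(\varepsilon/(\delta\varpi(\delta))\big)=o(1).$$
Finally, set $\tilde\theta=\mathbb E\sum_I\theta_I\mathbf 1_{I+U}$. For every test function,
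$$\int\varphi\,(\alpha'-\beta')=\varepsilon V\int\varphi'\,\tilde\theta,\qquad\text{and}\qquad\|\tilde\theta-\theta\|_1\le\frac3n\|\theta\|_\infty+O(\delta).\tag{3}$$

**Step 2: modified potentials.** Call *new* the points $e^sz_7$ with $s\in\mathrm{Spt}\,\alpha'$ and the points $e^tz_8$ with $t\in\mathrm{Spt}\,\beta'$. We sort the routes of $\mathrm{Spt}\,\mu_{D'}\times\mathrm{Spt}\,\nu_{D'}$ into three classes:

- a route is *regular* if its type is in $E$ and neither end is new;
- it is a *pump route* if both ends are new;
- it is *bad* otherwise.

Consider a block with left end $r$, on which $\theta$ has sign $\sigma$. Put $w_0=-\sigma\delta$ and $Q(w)=e^r(9w^2+\kappa\varepsilon w)$. On this block define
$$f(s)=Q(w_0)-Q'(w_0)(s-r+w_0),\qquad g(t)=Q'(w_0)(t-r).$$
For $s,t$ in the block, $f(s)+g(t)$ is the value at $w=t-s$ of the tangent line to $Q$ at $w_0$. Since $Q$ is convex, $Q(w)\ge f(s)+g(t)$, with equality if $w=w_0$. Also $|f|,|g|\le Cn^3\delta^2$.

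Modify $\Phi$ at the new points only, by setting
$$\tilde\Phi(e^sz_7)=\Phi(e^sz_7)-\tfrac{\gamma\varepsilon}2e^{ps}+f(s),\qquad\tilde\Phi(e^tz_8)=\Phi(e^tz_8)-\tfrac{\gamma\varepsilon}2e^{pt}+g(t).$$
Let $\tilde S(x,y)=|y-x|^p-\tilde\Phi(x)-\tilde\Phi(y)$. Minimizing $T_p$ on $\mathrm{Marg}(D')$ is the same as minimizing $\int\tilde S\,d\pi$. We estimate $\tilde S$ on each class.

*Regular routes.* Here $\tilde S=S$, and Lemma 2.1(a) applies.

*Bad routes.* We claim that $\tilde S\ge\gamma\varepsilon/8$. Since $\delta^2=o(\varepsilon)$, the potential has decreased by at least $\gamma\varepsilon/4$ at each new point. With Lemma 2.1(a), this settles the types $72$ and $18$. A bad route of type $78$ has its levels in two different sets among $\mathrm{Spt}\,\alpha$, $\mathrm{Spt}\,\beta$ and $\mathrm{Spt}\,\theta$. So $|w|$ is bounded below independently of $\delta$, and by Lemma 2.1(b) so is $\tilde S\ge S$. The other types are covered by Lemma 2.1(c).

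*Pump routes.* Here $\tilde S=S'-f(s)-g(t)$. If $s,t$ are in the same block, Lemma 2.1(b) gives $S'=Q(w)+O(\delta^3+\varepsilon^2)$. If they are in different blocks, it gives
$$\tilde S\ge cn^4\delta^2-Cn^3\delta^2-C\varepsilon^2\ge-C\varepsilon^2,$$
provided $n$ exceeds an absolute constant. Thus $\tilde S\ge-O(\delta^3+\varepsilon^2)$ on all pump routes, and $|\tilde S|=O(\delta^3+\varepsilon^2)$ on those within one block with $w=w_0$.

Pump routes carry a mass $O(\varepsilon/\delta)$ in any plan, and (2) gives
$$\frac\varepsilon\delta\,(\delta^3+\varepsilon^2)=o(\varepsilon^2).\tag{4}$$

**Step 3: a competitor.** Fix $u$. We build a plan with the marginals of
$$[m^0;\rho]+[m^\alpha;\alpha+\alpha_u]+[m^\beta;\beta+\beta_u]$$
as the sum of five parts.

1. Use Lemma 2.3 for $[m^0;\rho-|\theta|]$, $[m^\alpha;\alpha]$ and $[m^\beta;\beta]$. This gives $\mathcal E=o(\varepsilon^2)$.
2. The part of $\mathrm{Spt}\,\theta$ outside the translated cells consists of $O(1/\delta)$ intervals on which $|\theta|$ is constant. On each, use Lemma 2.2(i) with $m^0$, multiplied by this constant. This gives $\mathcal E=O(\varepsilon^3/\delta)$.
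3. On each translated cell $I+u$, use Lemma 2.2(ii) with $\sigma=\mathrm{sign}(\theta_I)$, multiplied by $|\theta_I|$. This gives $\mathcal E=O(\varepsilon^3/\delta)$. The atoms of that lemma account for one copy of $\beta_u$ on $\Sigma_1$ and one copy of $\alpha_u$ on $\Sigma_2$.
4. For each cell, send the mass $\varepsilon V|\theta_I|$ from level $s_I^\alpha+u$ on $\Sigma_7$ to level $s_I^\beta+u$ on $\Sigma_8$. These routes have $w=w_0$.
5. What remains are the marginals of the type $12$ part of $[m^\alpha;\alpha_u]$ and of the type $16$ part of $[m^\beta;\beta_u]$. Keep these two parts as they are. Their mass is $O(\varepsilon/\delta)$, so $\mathcal E=O(\varepsilon^3/\delta)$.

The construction is explicit, hence measurable in $u$, and the estimates are uniform in $u$. Averaging over $u=U$ gives a plan in $\mathrm{Marg}(D')$. Part 4 uses pump routes and the other parts use regular routes. By Lemma 2.1(a), (2) and (4), this plan satisfies $\int\tilde S\le o(\varepsilon^2)$.

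**Step 4: the optimal plans.** Let $\pi\in\mathrm{Marg}^*_p(D')$, and split it as $\pi_{\rm reg}+\pi_{\rm pump}+\pi_{\rm bad}$. Comparing with the competitor and using Step 2 and (4), we get
$$c\,\mathcal E(\pi_{\rm reg})+\tfrac{\gamma\varepsilon}8\,\mathrm{mass}(\pi_{\rm bad})\le o(\varepsilon^2),$$
uniformly in $\pi$. So $\mathcal E(\pi_{\rm reg})=o(\varepsilon^2)$, and $\pi_{\rm bad}$ has mass $o(\varepsilon)$.

Every route with a new end is a pump route or a bad route. Hence the laws of $s$ and $t$ under $\pi_{\rm pump}$ differ from $\alpha'$ and $\beta'$ by $o(\varepsilon)$ in total variation. Lemma 2.4 and (3) now give, uniformly over test functions,
$$\varepsilon V\int\varphi'\,d\omega(\pi_{\rm reg})=\int\varphi\,(\alpha'-\beta')+o(\varepsilon)=\varepsilon V\int\varphi'\,\tilde\theta+o(\varepsilon).$$
Since $\omega(\pi)=\omega(\pi_{\rm reg})+\omega(\pi_{\rm bad})$, we obtain
$$G(p,D',\theta)\le\frac3n\|\theta\|_\infty+o(1).$$
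It remains to take $n$ large and then $\delta$ small. ∎

## 4. End of the proofs of the Main Theorem and of Theorem 0.2

In both proofs we produce a datum with $\alpha\beta=0$ and $\rho\ne0$. Statements 1 and 3 then follow from Lemma 1.1 and Proposition 2.5. Dividing the datum by a constant makes $\mu_D$ and $\nu_D$ probability measures.

*Proof of the Main Theorem.* Let $\mathcal D$ be the set of data with $\rho+\alpha+\beta\le1$. It is compact and metrizable for the weak topology, and its elements give bounded densities on the segments.

Call $D$ *simple* if $\rho,\alpha,\beta$ are step functions with pairwise disjoint supports and $\sup(\rho+\alpha+\beta)<1$. Simple data are dense in $\mathcal D$. To see this, fix $\lambda<1$ and cut $[0,1]$ into $N$ equal intervals. Inside each of them, replace the three components of $\lambda^2D$ by $\lambda$ times the indicators of three disjoint closed intervals, keeping the integrals. Then let $N\to\infty$ and $\lambda\to1$.

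Let $(\tau_l)$ be a uniformly dense sequence of continuous functions $[0,1]\to[-1,1]$. Set
$$O_{l,k}=\{D\in\mathcal D:\ G(p,D,\tau_l\rho)<1/k\ \text{ for some }p\in\,]1-1/k,1[\,\}.$$
This set is open by Lemma 1.2(i).

It is also dense. Given a simple datum, choose a step function $\theta$ supported in $\mathrm{Spt}\,\rho$, with $|\theta|\le\rho$ and $\|\theta-\tau_l\rho\|_1<1/(2k)$. For small $\eta$, Proposition 3.1 gives a datum $D'\in O_{l,k}$ within uniform distance $\eta$ of it.

Next, the function
$$D\mapsto\int\min(\alpha,\beta)=\tfrac12\int(\alpha+\beta)-\tfrac12\int|\alpha-\beta|$$
is upper semicontinuous on $\mathcal D$ and vanishes on simple data. So $\{\alpha\beta=0\}$ is a dense $G_\delta$ set. The set $\{\rho\neq0\}$ is open and dense. By Baire's theorem, some $D$ lies in both of these sets and in all the $O_{l,k}$.

Let $\pi\in\mathrm{Marg}_1^*(D)$. By Lemma 1.1, $\pi=\pi^\theta$ with $|\theta|\le\rho$. Choose $l_k$ such that $\tau_{l_k}\rho\to\theta$ in $L^1$. Since $D\in O_{l_k,k}$, there are $p_k\to1^-$ with $G(p_k,D,\theta)\to0$. Lemma 1.2(ii) gives statement 2. ∎

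*Proof of Theorem 0.2.* Start from $D_0=(1,0,0)$. Suppose that $D_{k-1}=(1,\alpha_{k-1},\beta_{k-1})$ has been built, with $\alpha_{k-1},\beta_{k-1}$ smooth and disjointly supported. Let $F_{k-1}$ be the union of their supports.

Choose a finite union $J_k$ of closed intervals, disjoint from $F_{k-1}$, such that $|J_k\cup F_{k-1}|\ge1-1/k$. Apply Proposition 3.1 to $D_{k-1}$ and $\theta_k=(-1)^k\mathbf 1_{J_k}$, with some $\eta_k\le2^{-k-1}$. This gives $p_k$ and $D_k$.

By Lemma 1.2(i), there is $r_k>0$ such that $G(p_k,D,\theta_k)<1/k$ for all data $D$ within uniform distance $r_k$ of $D_k$. At the later steps we require $\eta_l\le2^{-l}r_k$ for all $k<l$.

The data $D_k$ converge in $\|\cdot\|_\varpi$ to a datum $D=(1,\alpha,\beta)$. It satisfies $\alpha\beta=0$, and $G(p_k,D,\theta_k)<1/k$ for all $k$. The densities with respect to length are linear combinations of $1,\alpha,\beta$ multiplied by $e^{-s}$, so they have modulus $C\varpi$.

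The set $K=[0,1]\setminus\bigcup_kF_k$ has length at least $1/2$, and $\mathbf 1_{J_k}\to\mathbf 1_K$ in $L^1$. By Lemma 1.2(ii), $\mathrm{Marg}^*_{p_k}(D)$ shrinks to $\pi^{\mathbf 1_K}$ along even $k$ and to $\pi^{-\mathbf 1_K}$ along odd $k$. ∎

## 5. Convergence when hypersurfaces are negligible

The first two steps below follow the method of [AP03] and [Ka26]. The third step replaces absolute continuity.

*Proof of Theorem 0.3.* For $p<1$, every optimal plan leaves $\mu\wedge\nu$ in place [GM96, Proposition 2.9]. The value of the $L^1$ problem depends only on $\mu-\nu$. So we may assume $\mu\perp\nu$, and then no plan charges the diagonal.

**Step 1: the secondary problem.** Put $H(\pi)=\iint h(|y-x|)\,d\pi$. On bounded sets of $r\geq0$,
$$r-\varepsilon h(r)\le r^{1-\varepsilon}\le r-\varepsilon h(r)+O(\varepsilon^2).$$
For $\pi_p\in\mathrm{Marg}^*_p$ and $\pi'\in\mathrm{Marg}^*_1$, this gives
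$$T_1(\pi_p)-\varepsilon H(\pi_p)\le T_1(\pi')-\varepsilon H(\pi')+O(\varepsilon^2).$$
Since $T_1(\pi_p)\ge T_1(\pi')$, every $L^{1^-}$ limit $\pi$ lies in $\mathrm{Marg}_1^*$ and maximizes $H$ there.

**Step 2: the rays.** Let $B$ be a closed ball containing both supports, and let $u$ be a $1$-Lipschitz Kantorovich potential. The elements of $\mathrm{Marg}_1^*$ are the plans concentrated on
$$\Gamma=\{(x,y)\in B^2:x\ne y,\ u(x)-u(y)=|y-x|\}.$$
A *transport ray* is a maximal oriented segment $[a,b]$ with $(a,b)\in\Gamma$. Each route of $\Gamma$ lies in a unique ray $R(x,y)$. This ray is a Borel function of the route, because $|x-a|$ and $|b-y|$ are upper semicontinuous on $\Gamma$. By the equality case of the triangle inequality, an interior point of a ray lies on no other ray.

Disintegrate $\pi=\int\pi_R\,dq(R)$, and let $\mu_R,\nu_R$ be the marginals of $\pi_R$. In the arclength coordinate of $R$, the plan $\pi_R$ is concentrated on $\{x\le y\}$.

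We use the following result of Nutz and Wang [NW22, Theorem 2.2 and Corollary 2.4]. Let $\mu_R,\nu_R$ be compactly supported and admit a coupling with $x\le y$. Among such couplings, the integral of a continuous strictly convex function of $y-x$ has a unique maximizer $P_*$. It is concentrated on a set containing no two routes with $x<x'\le y<y'$. Its distribution function is given by an explicit formula in those of the marginals, so it depends measurably on them.

The arches of $P_*$ therefore do not cross, do not connect, and all have the same orientation. By [Ju19, Main Theorem], $P_*$ is the excursion coupling. Replacing each $\pi_R$ by $P_*(\mu_R,\nu_R)$ gives another element of $\mathrm{Marg}_1^*$. Since $\pi$ maximizes $H$, we have $\pi_R=P_*(\mu_R,\nu_R)$ for $q$-a.e. $R$. This proves statement 1.

**Step 3: uniqueness.** By symmetry, assume that $\mu$ gives no mass to Lipschitz hypersurfaces. For $r>0$, let $g_r(z)=|z|$ if $|z|\ge r$, and $g_r(z)=(|z|^2+r^2)/(2r)$ otherwise. Put
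$$u_r(z)=\min_{y\in B}\big(u(y)+g_r(z-y)\big).$$
Then $u_r\ge u$, and $u_r(z)-|z|^2/(2r)$ is concave. A concave function is differentiable outside countably many Lipschitz hypersurfaces [Za79]. So at $\mu$-a.e. $x$, all the functions $u_{1/k}$, $k\geq 1$, are differentiable.

Let $x$ be such a point, let $(x,y)\in\Gamma$, and take $r=1/k<|y-x|$. The function $u(y)+g_r(\cdot-y)$ touches $u_r$ from above at $x$. Hence $\nabla u_r(x)=(x-y)/|x-y|$. All routes of $\Gamma$ leaving $x$ thus have the same direction, and $R(x,y)$ is a function of $x$ alone. This function has an analytic graph, so it is universally measurable. It follows that the law of $(R,x)$ is the same for all plans in $\mathrm{Marg}_1^*$.

The same is true of the law of $(R,y)$. Let $W$ be the $\sigma$-compact set of interior points of rays. On the event $\{y\in W\}$, the ray is a function of $y$, so this part of the law is determined by $\nu$. By subtraction, the law of $R$ on the complementary event is also determined. On that event, $y$ is the terminal point of $R$.

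So $q$, $\mu_R$ and $\nu_R$ do not depend on the plan, and by Step 2 there is only one $L^{1^-}$ limit. Compactness of $\mathrm{Marg}(\mu,\nu)$ gives statement 2. ∎

*Proof of Corollary 0.4.* A bounded piece of a Lipschitz hypersurface is covered by $O(r^{1-d})$ balls of radius $r$. So the first claim follows from Theorem 0.3.

For the second, multiply the two measures of the Main Theorem by Lebesgue measure on $[0,1]^{d-2}$. The products satisfy the bound $O(r^{d-1})$. Projecting a plan to the plane does not increase its cost, and every planar plan lifts at the same cost. So optimal plans project to optimal plans, and the projections do not converge. ∎

## 6. Concluding remarks and open questions

**Remark 6.1** (Secondary problems). On the line, the $L^{1^-}$ limit is also the unique solution of the secondary problem with cost $|y-x|^q$, for each $q\in\,]0,1[$ [Ju19]. In our examples every secondary cost depending on the distance is constant on $\mathrm{Marg}_1^*$. The choice between solutions is made at the order $\varepsilon^2$, by displacements across the rays. This is why the first-order expansion of Section 5 does not see it.

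**Remark 6.2** (Related negative results). Gwóźdź showed that the ray-monotone plan is unstable under weak perturbations of the marginals [Gw26a]. In our theorems the marginals are fixed and only the exponent moves. She also showed that entropic plans can fail to converge, for a Lipschitz cost constructed on a Cantor group [Gw26b]. The general idea of giving conflicting instructions at widely separated scales appears there, and earlier in the study of Gibbs states at zero temperature [CH10]. Here the cost is the Euclidean one and there is no entropy, so the instructions have to be encoded in the geometry and the densities.

**Remark 6.3** (The fixed exponent problem). Pegon, Piazzoli and Santambrogio proved that the $L^p$ problem with $p<1$ has a unique solution when $(\mu-\nu)^+$ gives no mass to $(d-1)$-rectifiable sets [PPS15]. Corollary 0.4 shows that the same dimension governs the existence of the limit. We do not claim that $\mathrm{Marg}_p^*$ is a single point in our examples. The theorems hold for every choice of optimal plans.

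**Remark 6.4** (Lipschitz densities). The pump needs $\delta^2\ll\varepsilon$ in order to start, and it changes the derivatives of the densities by about $\varepsilon/\delta^2$. Our construction therefore stops just short of Lipschitz regularity. We do not know whether divergence can occur for Lipschitz or smooth densities on finitely many smooth curves in the plane. The pump also relies on concavity, as Proposition 2.5 shows, and we leave open whether the limit $p\to1^+$ can fail for bounded densities on segments of the plane.
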